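\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{float,amsmath,amsthm,amssymb}
\usepackage{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cors}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lb}{\bar{\Lambda}_T}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}
\title[The exact threshold for recovering cyclic arrival rates]{The exact amplitude threshold for super-resolution recovery of cyclic arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose the intensity of a Poisson process on $[0,T]$ is a sum of an unknown number of sinusoids. Chen, Lee and Negahban showed that all frequencies can be recovered if they are $4/T$ apart, the dynamic range of the amplitudes is below $14.5$, and the amplitudes exceed a large multiple of the noise level. We determine the exact threshold for this conclusion when the number of frequencies is subpolynomial in $T$ and the peak rate is comparable to the mean. The critical squared amplitude is $\E\log T/T$, where $\E$ is given by a variational formula. Above it a reweighted screening procedure succeeds, for any dynamic range, for any gap $\gamma/T$ with $\gamma>2$, and for bounded clusters of closer frequencies. Below it every procedure fails. For separated frequencies and a fixed background, $\E$ lies between the harmonic and geometric means of the rate, and it can be arbitrarily small relative to the arithmetic mean that appears in earlier guarantees.
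\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Arrival streams often carry a few dominant cycles, such as the day and the week, together with faint ones whose periods are not known beforehand. We ask how faint a cycle can be and still be found. A Poisson process $N$ is observed on $[0,T]$, and its intensity is
\begin{equation}\label{eq:rate}
\lambda(t)=\sum_{k=0}^{p}c_ke^{2\pi i\nu_kt}\ge0,\qquad \nu_0=0,\quad|\nu_k|\le B.
\end{equation}
The band $B$ is given, while $p$, the $\nu_k$ and the $c_k$ are not. Write $\Lambda=\int_0^T\lambda$, $\Lb=\Lambda/T$ and $n=BT$. A procedure \emph{recovers} $\lambda$ if it returns exactly $p+1$ frequencies, and these can be paired with the true ones with errors of at most $2/T$.

The main result of Chen, Lee and Negahban \cite[Proposition 3]{CLN} is that a thresholded Hann periodogram recovers $\lambda$ with high probability if the frequencies are $4/T$ apart and
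\begin{equation}\label{eq:CLN}
\min_k|c_k|>0.0686\max_k|c_k|+C\,(\Lb\log T/T)^{1/2},
\end{equation}
where $C>33.8$ depends on tuning parameters. We replace \eqref{eq:CLN} with a condition that is sharp, including its constant:
\begin{equation}\label{eq:headline}
\min_k|c_k|^2>\E(\lambda)\,\frac{\log n}{T}.
\end{equation}
The \emph{effective rate} $\E(\lambda)$ is defined by
\begin{equation}\label{eq:eff}
\frac1{\E(\lambda)}=\inf_P\frac1T\int_0^T\frac{|P(t)|^2}{\lambda(t)}\,dt.
\end{equation}
Here $P=\sum_jb_je^{2\pi i\xi_jt}$ runs over the \emph{admissible} sums: those that are nonempty, have all $|b_j|\ge1$ and $|\xi_j|\le B$, and obey the same spacing condition as the $\nu_k$ (A1 in section \ref{sec:freq}).

Proposition \ref{prop:main} shows that Algorithm \ref{alg} recovers $\lambda$ when \eqref{eq:headline} holds with any fixed margin. Proposition \ref{prop:lower} is the converse, and Corollary \ref{cor:sharp} combines them into a zero-one law for the minimax probability of recovery. These results take $p$ to be at most a small power of $n$, and $\sup\lambda$ to be at most a fixed multiple of $\Lb$. Both restrictions are automatic when $p$ is bounded.

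\begin{algorithm}
\caption{Reweighted screening. Time is rescaled to $[0,1]$, $e_x(s)=e^{2\pi ixs}$, and $\eta,K,w,\beta,\rho$ are given in section \ref{sec:freq}.}\label{alg}
\begin{description}
\item[1] Send each arrival independently to $N_1$ with probability $\eta$, and otherwise to $N_2$. Put $\hat\Lambda=N_1([0,1])/\eta$, and stop if it is zero. For integers $|j|\le2n$ compute $Y_j=\eta^{-1}\int we_{-j}\,dN_1$.
\item[2] Let $J=\{j:|Y_j|>\rho\hat\Lambda^{1/2}\}$. Form the pilot fit and the weight
\[
\hat F=\sum_{j\in J}Y_je_j,\qquad u=1/\{\max(\hat F,0)+\epsilon\hat\Lambda\}.
\]
Let $R_0=\{0\}\cup\{l\in\mathbb Z:|\int_0^1ue_{-l}|\ge\rho^{-6}/\hat\Lambda\}$, and let $R$ be the set of integers within $4\rho$ of $R_0$.
\item[3] Put $\tau=\beta(\hat\Lambda\log n)^{1/2}$ and $J_0=\{j:|Y_j|>\tau\}$. Link $j,j'\in J_0$ if $j-j'\in R$. Call the connected components \emph{groups}.
\item[4] For a group $D$ put $P_D=\sum_{j\in D}Y_je_j$, $V_D=\int_0^1(\re P_D)^2u$ and
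\[
Z_D=V_D^{-1/2}\int_0^1(\re P_D)\,u\,\Big(\frac{w\,dN_2}{1-\eta}-\hat F\,ds\Big).
\]
Keep $D$ if (a) it meets $J$; or (b) for some $j\in D$, $2j$ is a sum of $2K$ elements of $R$; or (c) $|D|\le\rho^3$ and $Z_D>(1+2\eta)(2\log n)^{1/2}$.
\item[5] Let $y$ be the sum of $P_D$ over the kept groups. Apply the search in Lemma \ref{lem:search} to $y$ with $\sigma=2\tau$, and return $\hat\nu_k=\hat x_k/T$.
\end{description}
\end{algorithm}

After a review of related work, section \ref{sec:overview} explains where \eqref{eq:eff} comes from. Section \ref{sec:freq} states the recovery guarantee and its converse, and section \ref{sec:coef} treats the coefficients. The effective rate is evaluated in section \ref{sec:examples}, and section \ref{sec:discuss} lists open problems. Proofs are in Appendix \ref{app}.

\textbf{Contributions to literature.} Periodogram estimation for Poisson intensities was analyzed by Vere-Jones \cite{VJ} for one frequency and by Shao and Lii \cite{SL} for several. The paper \cite{CLN} reached gaps of order $1/T$. Relative to it, we remove the dynamic range condition, weaken the spacing condition, and identify the exact noise constant. Under the spacing of \cite{CLN} we always have $\E\le4\Lb$, so the constant $33.8$ in \eqref{eq:CLN} falls to at most $2$. For a nearly flat rate it falls to $1$, and for a strongly modulated rate it can be arbitrarily small. We also estimate the coefficients consistently at gaps of order $1/T$, which \cite[section 6]{CLN} left open.

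For sampled signals in additive noise, optimal error \emph{rates} are now known, up to logarithms, for atomic norm minimization \cite{LT}, ESPRIT \cite{DELZ} and variants of MUSIC \cite{FLL,HL}. In our units the gaps in \cite{LT} and \cite{FLL} are about $5/T$ and $8/T$. Huang and Liu \cite{HuangLiu} obtain the optimal scaling of ESPRIT for clusters. These results require the signal-to-noise ratio to exceed a large or unspecified constant. Our Lemma \ref{lem:search} is a statement of the same kind, and serves here as a tool. Sharp constants are known for order selection \cite{NK} and global testing \cite{CEL} in white Gaussian noise. That noise has constant variance, whereas the variance of Poisson noise is the unknown signal itself. We are not aware of an earlier sharp recovery threshold for \eqref{eq:rate}.

Several ideas are borrowed. Score weights for periodicity tests on event times appear in \cite{BKR}. Screening and cleaning on split samples is due to Wasserman and Roeder \cite{WR}. The use of connected components of a Gram graph comes from Ji and Jin \cite{JJ} and Jin, Zhang and Zhang \cite{JZZ}. The latter paper has a constant analogous to \eqref{eq:eff} for regression with a known finite design, and Forney's minimum distance \cite{Forney} is another relative. In our problem the dictionary is continuous and its Gram matrix has to be learned. The final search uses Capon's spectrum \cite{Capon} with diagonal loading.

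\section{Overview of the estimation approach}\label{sec:overview}

On the time scale $s=t/T$ the intensity is
\[
f(s)=T\lambda(Ts)=\sum_{k=0}^pa_ke_{x_k}(s),\qquad a_k=Tc_k,\quad x_k=T\nu_k\in[-n,n],
\]
and $\int_0^1f=\Lambda$. For $\cC\subseteq\{0,\dots,p\}$ let $f_\cC=\sum_{k\in\cC}a_ke_{x_k}$. The Fourier coefficients of a function $v$ on $[0,1]$ are written $v_j=\int_0^1ve_{-j}$. The rest of this section is motivation only.

When a small perturbation $h$ is added to $f$, the log-likelihood ratio is approximately
\[
\int\frac hf\,(dN-f\,ds)-\frac12\int\frac{h^2}f.
\]
An arrival in a quiet period thus carries more weight than one in a busy period, which a periodogram with a fixed window ignores. For $h=2\re(Qe_j)$ the Kullback--Leibler divergence is typically close to $\int|Q|^2/f$. There are of order $n$ possible positions $j$, so this quantity must exceed $\log n$ if $h$ is to be located.

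For a single exponential $Q$ this suggests that the harmonic mean of $\lambda$ should replace $\Lb$. That guess is wrong in general. The weight $1/f$ couples any two frequencies whose difference is a frequency of $1/f$, however far apart they are. Coupled terms can partly cancel, so a group of them may be harder to find than one member would be alone. Formula \eqref{eq:eff} selects the hardest group.

To reach the threshold a procedure must test each group jointly, and it must pay the search cost $\log n$ only once per group. Algorithm \ref{alg} uses a small subsample to learn the weight, the couplings, and the shape of every candidate group. Its threshold $\tau$ is low, so no true frequency is lost but many candidates are noise. The remaining data then supply a single one-dimensional test for each group.

\section{Frequency recovery}\label{sec:freq}

Call a finite set $z_1<z_2<\cdots$ \emph{$(g,m,\gamma)$-spaced} if $z_{k+1}-z_k\ge g$ and $z_{k+m}-z_k\ge m\gamma$ whenever these points exist. Subsets and translates inherit the property. Fix $g\in(0,1]$, an integer $m\ge1$, and $\gamma>2$.
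\begin{description}
\item[A1] The set $\{T\nu_k\}_k$ is $(g,m,\gamma)$-spaced.
\end{description}
For $m=1$ this asks for gaps of $\gamma/T$, and the setting of \cite{CLN} is $\gamma=4$. Larger $m$ allows clusters with gaps as small as $g/T$. Next fix $L\ge1$ and $\epsilon\in(0,1/2]$.
\begin{description}
\item[A2] $\lambda\le L\Lb$ on $[0,T]$, and $n^\epsilon\le\Lambda\le n^{1/\epsilon}$.
\item[A3] For every nonempty $\cC\subseteq\{0,\dots,p\}$,
\[
\int_0^1\frac{|f_\cC|^2}{f+\epsilon\Lambda}\,ds\ge(1+\epsilon)\log n.
\]
\end{description}
Any nonempty partial sum of \eqref{eq:rate} becomes admissible when divided by $\min_k|c_k|$. Hence A3 is implied by
\begin{equation}\label{eq:amp}
\min_k|c_k|^2\ge(1+\epsilon)\,\E(\lambda+\epsilon\Lb)\,\frac{\log n}T.
\end{equation}
The term $\epsilon\Lb$ lets $\lambda$ have zeros. As $\E$ is monotone and homogeneous in $\lambda$, it costs at most a factor $1+\epsilon L$ when $\lambda\ge\Lb/L$.

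We need some inequalities of Ingham and Haraux type. They are classical (see \cite{KL}), and we include a proof to make the uniformity of the constants clear.

\begin{lem}\label{lem:ingham}
Let $\{z_k\}$ be $(g',m,\gamma')$-spaced for some $g',\gamma'>0$, and let $I\subseteq[0,1]$ be an interval with $|I|>1/\gamma'$. The following hold with positive constants depending only on $g',m,\gamma',|I|$.
\begin{enumerate}
\item[(a)] $c\|b\|_2^2\le\int_I|\sum_kb_ke_{z_k}|^2\le C\|b\|_2^2$.
\item[(b)] $\int_I|e_x-\sum_kb_ke_{z_k}|^2\ge c\sum_k|b_k|^2\min(1,|x-z_k|^2)$ for all real $x$.
\item[(c)] There are smooth $\psi_k$ supported in $I$ such that $\Psi_k(x)=\int e_x\psi_k$ satisfies $\Psi_k(z_l)=\delta_{kl}$ and, for every $M$,
\[
|\Psi_k(x)|+|\Psi_k'(x)|\le C_M(1+|x-z_k|)^{-M}.
\]
\end{enumerate}
\end{lem}

Put $\ell=\frac14+\frac1{2\gamma}$, so that $1/\gamma<\ell<1/2$, and let $I_*=[\frac12-\ell,\frac12+\ell]$. Let $\mu\le1$ be the lower constant in (a) for $(g,m,\gamma)$-spaced sets on $I_*$. By a \emph{window} we mean a smooth $w:[0,1]\to[0,1]$ that vanishes near the endpoints and equals $1$ on $I_*$. Write $F=wf$.

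Given a finite sum $y=\sum_jy_je_j$ and $\sigma>0$, let $\mathsf A$ be the operator on $L^2[0,\ell]$ with kernel $y(\frac12+s-s')$, and set
\begin{equation}\label{eq:q}
q(x)=\sigma^2\langle(\mathsf A\mathsf A^*+\sigma^2)^{-1}e_x,e_x\rangle
=\min_v\big\{\|e_x-\mathsf Av\|^2+\sigma^2\|v\|^2\big\}.
\end{equation}
Since $\mathsf A$ has finite rank, $q$ is computed by finite-dimensional linear algebra.

\begin{lem}\label{lem:search}
There is $C_1=C_1(g,m,\gamma)\ge1$ with the following property. Suppose that A1 holds, $\sup_{j\in\mathbb Z}|y_j-F_j|\le\sigma$, and $\min_k|a_k|\ge8C_1\sigma/g$. Start from the set $\{x:q(x)\le g^2/(64C_1)\}$. Select a minimizer of $q$ in the set, delete the open interval of radius $g/2$ around it, and repeat until nothing is left. Then exactly $p+1$ points are selected, and they can be labelled so that
\[
|\hat x_k-x_k|\le C_1\sigma/|a_k|\le g/8.
\]
\end{lem}

The inputs to Algorithm \ref{alg} are chosen in the following order. Put
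\[
\eta=\epsilon/20,\qquad K=\lceil24L/(\mu\epsilon)\rceil,
\]
and fix a window for which $\{w\ne1\}$ has length at most $\eta\mu\epsilon/(2KL)$. Take $\beta\in(0,\eta]$ sufficiently small, and put
\[
\theta=\eta\beta^2/(4000K),\qquad\rho=n^\theta.
\]
The constants depend only on $g,m,\gamma,L,\epsilon$. In particular the algorithm is not given $p$, $\Lb$ or $\E(\lambda)$. Our main result follows.

\begin{prop}\label{prop:main}
Suppose that A1--A3 hold, $p\le n^\theta$, and $n\ge n_0(g,m,\gamma,L,\epsilon)$. With probability at least $1-n^{-\theta}$, Algorithm \ref{alg} returns exactly $p+1$ frequencies, and for every $k$
\begin{equation}\label{eq:freqerr}
|\hat\nu_k-\nu_k|\le\frac1T\min\Big\{\frac g8,\ \frac{\epsilon}{|c_k|}\Big(\frac{\Lb\log n}T\Big)^{1/2}\Big\}.
\end{equation}
In particular this holds with \eqref{eq:amp} in place of A3.
\end{prop}

\begin{rem*}
At gaps of order $1/T$ the error bound in \cite{CLN} is of order $1/T$. For fixed amplitudes \eqref{eq:freqerr} is of order $T^{-3/2}(\log T)^{1/2}$, a rate that \cite{CLN} obtains for gaps of order $T^{-5/6}$.
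\end{rem*}

\textbf{The threshold cannot be lowered.} Suppose $\Lb/L\le\lambda\le L\Lb$. Comparison with $P=1$ and Lemma \ref{lem:ingham}(a) show that any $P$ within a factor $2$ of the infimum \eqref{eq:eff} satisfies
\begin{equation}\label{eq:bounded}
\#\{\text{terms of }P\}\le\|b\|_2^2\le2L^2/\mu.
\end{equation}
It is therefore enough to consider groups of bounded size. Let $\E_\epsilon$ be the effective rate for the band $(1-\epsilon)B$.

\begin{prop}\label{prop:lower}
Fix $K_0$. Let $\lambda\ge\Lb/L$ satisfy A1 and A2, with $p\le n^{\epsilon/4}$. Let $Q$ be a nonzero sum of at most $K_0$ exponentials whose frequencies obey A1 and have modulus at most $(1-\epsilon)B$, and suppose that
\[
\int_0^T\frac{|Q|^2}\lambda\,dt\le(1-\epsilon)\log n.
\]
For $n\ge n_0$ and any procedure there is $\omega\in[\epsilon B/2,\epsilon B]$ for which the rate
\[
\lambda_\omega(t)=\lambda(t)+2\re\{Q(t)e^{2\pi i\omega t}\}
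\]
is recovered with probability at most $C/\log n$. The terms of this rate have distinct frequencies obeying A1, and $|\lambda_\omega/\lambda-1|\le C(\log n/\Lambda)^{1/2}$ on $[0,T]$. Here $C$ and $n_0$ depend only on $g,m,\gamma,L,\epsilon,K_0$.
\end{prop}

Take $K_0=2L^2/\mu$ and scale a sum that is within a factor $1+\epsilon$ of the infimum defining $\E_\epsilon$. This gives an allowed $Q$ whose coefficients all have squared modulus at least
\begin{equation}\label{eq:lowamp}
\frac{1-\epsilon}{1+\epsilon}\,\E_\epsilon(\lambda)\,\frac{\log n}T.
\end{equation}
For a fixed background the narrowing of the band is harmless outside a countable set of values of $B$, and the two propositions match exactly.

\begin{cors}\label{cor:sharp}
Fix $B$ and a rate $\lambda_0$ of the form \eqref{eq:rate} with $\inf_{\mathbb R}\lambda_0>0$. Suppose $2B$ is not an integer combination of the frequencies of $\lambda_0$. Let $\mathcal F_T(\kappa)$ consist of the rates \eqref{eq:rate} that satisfy A1 and
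\[
p\le\log T,\qquad\sup_{[0,T]}|\lambda-\lambda_0|\le T^{-1/4},\qquad\min_k|c_k|^2\ge\kappa\,\E(\lambda_0)\frac{\log T}T.
\]
Then
\[
\lim_{T\to\infty}\ \sup_{\text{procedures}}\ \inf_{\lambda\in\mathcal F_T(\kappa)}\PP_\lambda(\lambda\text{ is recovered})=\begin{cases}1&\kappa>1,\\0&\kappa<1.\end{cases}
\]
\end{cors}

\textbf{Many frequencies or tall peaks.} Without the restrictions on $p$ and $\sup\lambda$ we do not obtain the sharp constant. The dynamic range condition can still be dropped.

\begin{cors}\label{cor:crude}
Suppose that A1 holds and $n^\epsilon\le\Lambda\le n^{1/\epsilon}$. Fix a window, and apply the search in Lemma \ref{lem:search} with $y_j=\int we_{-j}\,dN$ for $|j|\le2n$ and $\sigma=5\{N([0,1])\log n\}^{1/2}$. There is $C=C(g,m,\gamma)$ such that, if $\min_k|c_k|\ge C(\Lb\log n/T)^{1/2}$, then with probability $1-O(1/n)$ exactly $p+1$ frequencies are returned and \eqref{eq:freqerr} holds with $C$ in place of $\epsilon$.
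\end{cors}

\section{Amplitude and phase estimation}\label{sec:coef}

In Lemma \ref{lem:search} each frequency error is inversely proportional to its own amplitude. Strong and weak terms therefore leave residuals of the same size, and the coefficients can be read off linearly. The set $\{\hat x_k\}$ is $(g/2,m,\gamma/2)$-spaced and $|I_*|>2/\gamma$. Let $\hat\Psi_k$ be the functions that Lemma \ref{lem:ingham}(c) gives for this set on $I_*$, and put
\[
\hat c_k=\frac1T\sum_jy_j\hat\Psi_k(j).
\]

\begin{prop}\label{prop:coef}
Under the hypotheses of Lemma \ref{lem:search}, $\max_k|\hat c_k-c_k|\le C\sigma/T$ with $C=C(g,m,\gamma)$. Consequently the conclusion of Proposition \ref{prop:main} can be supplemented with
\[
\max_k|\hat c_k-c_k|\le\epsilon\,(\Lb\log n/T)^{1/2},
\]
and that of Corollary \ref{cor:crude} with the same bound with a constant in place of $\epsilon$.
\end{prop}

\section{Examples}\label{sec:examples}

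\subsection{Separated frequencies}

\begin{prop}\label{prop:eff}
Let $m=1$.
\begin{enumerate}
\item[(i)] For every positive rate, $\big(\frac1T\int_0^T\lambda^{-1}\big)^{-1}\le\E(\lambda)\le4\Lb$.
\item[(ii)] For a fixed rate $\lambda_0$ with $\inf_{\mathbb R}\lambda_0>0$,
\[
\limsup_{T\to\infty}\E(\lambda_0)\le G:=\lim_{T\to\infty}\exp\Big(\frac1T\int_0^T\log\lambda_0\Big).
\]
\item[(iii)] For $\lambda_0(t)=c_0\{1+d\cos(2\pi\nu t+\varphi)\}$ with $0\le d<1$ and $0<\nu\le B$,
\[
\lim_{T\to\infty}\E(\lambda_0)=\begin{cases}c_0\sqrt{1-d^2}&d\le4/5,\\[2pt] c_0\big(1+d+\sqrt{1-d^2}\big)/4&d\ge4/5.\end{cases}
\]
\end{enumerate}
\end{prop}

Part (iii) describes faint cycles on top of one dominant cycle. Up to modulation depth $4/5$ the hardest signal is a lone sinusoid, and $\E$ is the harmonic mean. Beyond that depth it is a pair of sinusoids whose frequencies differ by $\nu$. The limit does not involve $\gamma$, so gaps just above $2/T$ have the same threshold as much wider ones.

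\subsection{Sharply peaked rates}

Let $z=e^{2\pi i\nu t}$ and $\lambda_0=|1+z|^{2k}+\delta$, with $k\nu\le B$ and $m=1$. The admissible sum $(1+z)^k$ shows that $\E(\lambda_0)\ge1$. As $\delta\to0$ we have $G\to1$, so (ii) is attained in the limit. The harmonic mean tends to $0$, while the arithmetic mean exceeds $\binom{2k}k$. Neither of these two means gives the right order of magnitude for the threshold.

\subsection{A pair closer than $1/T$}

Take $m=2$ and $B$ fixed. To a flat rate $c_0$ add two sinusoids at frequencies $\nu$ and $\nu+g/T$, where $\nu\ge T^{-1/2}$ is unknown. Let their coefficients have a common modulus $c$ of order $(\log T/T)^{1/2}$. With the least favourable phases, the two positive-frequency terms have mean square $2c^2(1-\sinc g)$, where $\sinc g=\sin(\pi g)/(\pi g)$. Propositions \ref{prop:main} and \ref{prop:lower} place the threshold at
\[
c^2=\frac{c_0\log T}T\max\Big\{1,\frac1{2(1-\sinc g)}\Big\}.
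\]
The pair needs no more amplitude than a single sinusoid until $g$ drops below about $0.603$.

\section{Discussion}\label{sec:discuss}

The difficulty of recovering a cyclic arrival rate is measured by the effective rate \eqref{eq:eff}. Attaining it takes two changes to the periodogram: weighting arrivals by the inverse of the rate, and testing coupled frequencies together.

Our results are first-order asymptotic. We have not optimized $\theta$ or $n_0$, and the tuning in section \ref{sec:freq} is not meant for samples of practical size. The exact threshold remains open when $p$ is a fixed power of $n$, and when the ratio of peak to mean is unbounded. Corollary \ref{cor:crude} gives only a sufficient condition in those regimes.

\appendix
\section{Proofs}\label{app}

We use two published inequalities. If the $z_k$ are at least $\delta$ apart, then for any interval $I$ \cite{MV}
\begin{equation}\label{eq:MV}
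(|I|-1/\delta)\|b\|_2^2\le\int_I\Big|\sum_kb_ke_{z_k}\Big|^2\le(|I|+1/\delta)\|b\|_2^2.
\end{equation}
If $\Pi$ is a Poisson process with integrable intensity $h$ and $\psi$ is real and bounded, then for $z>0$ \cite{RB}
\begin{equation}\label{eq:bern}
\PP\Big\{\int\psi\,(d\Pi-h\,ds)>\Big(2z\int\psi^2h\Big)^{1/2}+\frac{\|\psi\|_\infty z}3\Big\}\le e^{-z}.
\end{equation}
Applied to real and imaginary parts, \eqref{eq:bern} gives
\begin{equation}\label{eq:Ytail}
\PP\{|Y_j-F_j|>3(\Lambda z/\eta)^{1/2}\}\le4e^{-z},\qquad0<z\le\eta\Lambda,
\end{equation}
and the same bound for $|\hat\Lambda-\Lambda|$.

\subsection*{Proof of Lemma \ref{lem:ingham}}

The upper bound in (a) follows from \eqref{eq:MV}, and so does the lower bound when $m=1$. Write $I=[s_0,s_1]$ and $\zeta=(|I|-1/\gamma')/2$.

First, the lower bound in (a) on $[s_0,s_1-\zeta]$ implies (b) on $I$. Indeed Haraux's map
\[
v\mapsto v(\cdot)-\frac1\zeta\int_0^\zeta e_{-x}(t)v(\cdot+t)\,dt
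\]
has norm at most $2$ from $L^2(I)$ to $L^2[s_0,s_1-\zeta]$. It multiplies $e_{x+z}$ by $1-\zeta^{-1}\int_0^\zeta e_z$, which vanishes at $z=0$ and has modulus at least $c\min(1,|z|)$.

Thus (b) holds for $m=1$. In that case, if $x$ is at least $g'$ from every $z_k$, the distance from $e_x$ to the span of the $e_{z_k}$ is bounded below. To see this use the upper bound in (a) when $\|b\|_2$ is small, and (b) otherwise.

For general $m$, split the set into $m$ subsequences $X_1,\dots,X_m$ with gaps at least $m\gamma'$, and fix $k$. Let $\ell'=(|I|-\zeta)/m>1/(m\gamma')$. By the preceding paragraph there are $\chi_r\in L^2[0,\ell']$ of bounded norm with $\int e_{z_k}\chi_r=1$ and $\int e_z\chi_r=0$ for $z\in X_r\setminus\{z_k\}$. Let $\chi_0$ be a smooth probability density supported in $[s_0,s_0+\zeta]$, and put
\[
\psi_k=(\chi_0e_{-z_k})*\chi_1*\cdots*\chi_m.
\]
This is supported in $I$, and $\Psi_k(x)=(\int e_{x-z_k}\chi_0)\prod_{r\ge1}\int e_x\chi_r$. The first factor and its derivative decay rapidly, while the others and their derivatives are bounded. This proves (c).

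By Plancherel's identity $|\langle\psi_k,\psi_l\rangle|\le C(1+|z_k-z_l|)^{-2}$, so the Gram matrix of the $\psi_k$ has bounded norm. For $v=\sum b_ke_{z_k}$ it follows that $\|b\|_2^2=\sum_k|\int v\psi_k|^2\le C\int_I|v|^2$. This proves (a), and hence (b), for every $m$.\qed

\subsection*{Proof of Lemma \ref{lem:search}}

Let $\mathsf A_0$ and $q_0$ be defined as in \eqref{eq:q} with $F$ in place of $y$. The difference $\mathsf A-\mathsf A_0$ is a compression of the convolution on the circle with multipliers $(-1)^j(y_j-F_j)$, so its norm is at most $\sigma$. The second formula in \eqref{eq:q} then gives $q_0/3\le q\le3q_0$.

Since $F=f$ on $I_*$, we have $\mathsf A_0v=\sum_kb_ke_{x_k}$ with $b_k=a_ke^{\pi ix_k}\langle v,e_{x_k}\rangle$. By Lemma \ref{lem:ingham}(a) on $[0,\ell]$ every $b$ occurs, and the least $\|v\|^2$ producing it is comparable to $\sum|b_k/a_k|^2$. So $q(x)$ is comparable to
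\[
\min_b\Big\{\Big\|e_x-\sum_kb_ke_{x_k}\Big\|^2+\sigma^2\sum_k|b_k/a_k|^2\Big\}.
\]
We claim that this is comparable to
\[
\Delta(x)=\min\Big\{1,\ \min_k\big(|x-x_k|^2+\sigma^2/|a_k|^2\big)\Big\}.
\]
For the upper bound take $b=0$ or a coordinate vector. For the lower bound, if $\|b\|_2$ is below a small constant then the first term is at least $\ell/4$. Otherwise Lemma \ref{lem:ingham}(b) bounds the expression below by $c\|b\|_2^2\Delta(x)$. Hence $\Delta/C_1\le q\le C_1\Delta$ for some $C_1\ge1$.

The starting set therefore contains every $x_k$, and lies in the union of the intervals $[x_k-g/8,x_k+g/8]$. Each deletion removes one of these intervals entirely and does not touch the others. So one point $\hat x_k$ is selected in each, and $q(\hat x_k)\le q(x_k)$. As $x_k$ is the frequency nearest to $\hat x_k$,
\[
|\hat x_k-x_k|^2\le\Delta(\hat x_k)\le C_1^2\Delta(x_k)\le C_1^2\sigma^2/|a_k|^2.
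\]
\qed

\subsection*{Proof of Proposition \ref{prop:main}}

Constants and $o(1)$ terms depend only on $g,m,\gamma,L,\epsilon,\beta$, and $n$ is large. Constants written $C_*$ do not depend on $\beta$. We have $\Lambda^{1/2}\ge\rho^{10}$ because $\theta\le\epsilon/20$. Condition A3 for singletons gives
\begin{equation}\label{eq:amin}
|a_k|^2\ge\epsilon\Lambda\log n\quad\text{for all }k.
\end{equation}

\emph{Step 1: leakage.} Let $\psi_k,\Psi_k$ be given by Lemma \ref{lem:ingham}(c) for $\{x_k\}$ on $I_*$. Then
\begin{equation}\label{eq:dual}
a_k=\int F\psi_k=\sum_jF_j\Psi_k(j).
\end{equation}
Since $|F_j|\le\Lambda$, this gives $|a_k|\le C\Lambda$. Let $U_k$ be the set of integers within $\rho$ of $x_k$. Put $U_\cC=\bigcup_{k\in\cC}U_k$, $U=\bigcup_kU_k$ and $F^\cC=wf_\cC$. Note that $U\subseteq[-2n,2n]$ and $|U|\le C\rho^2$. Smoothness of $w$ gives
\begin{equation}\label{eq:decay}
|F^\cC_j|\le C_M\sum_{k\in\cC}|a_k|(1+|j-x_k|)^{-M}.
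\end{equation}
Both $\Lambda$ and $p$ are bounded by fixed powers of $\rho$. Taking $M$ large in \eqref{eq:decay} and \eqref{eq:dual} therefore yields, for all $\cC$ and $k$,
\begin{equation}\label{eq:leak}
\sum_{j\notin U_\cC}|F^\cC_j|\le1,\qquad|a_k|\le C_*\max_{j\in U_k}|F_j|+1.
\end{equation}

\emph{Step 2: the first sample.} Let $u^*=1/(F+\epsilon\Lambda)$. Let $R^*$ be the set of integers within $4\rho$ of $\{0\}\cup\{l:|u^*_l|\ge\rho^{-6}/(2\Lambda)\}$. Parseval's identity gives $|R^*|\le C\rho^{13}$. Hence the deterministic set
\[
W=(U+R^*)\cup\{j\in\mathbb Z:2j\text{ is a sum of $2K$ elements of }R^*\}
\]
has at most $C\rho^{26K}$ elements. Let $\Omega$ be the event that $|\hat\Lambda-\Lambda|\le\rho\Lambda^{1/2}/4$ and, for $|j|\le2n$,
\[
|Y_j-F_j|\le\rho\Lambda^{1/2}/4\ \text{ always},\qquad|Y_j-F_j|\le\beta(\Lambda\log n)^{1/2}/4\ \text{ if }j\in W.
\]
Apply \eqref{eq:Ytail} with $z=2\log n$ and with $z=\eta\beta^2\log n/144\ge27K\log\rho$. This gives $\PP(\Omega^c)=O(n^{-1}+\rho^{-K})$. From now on we condition on $N_1$ and assume $\Omega$. The process $N_2$ is independent of $N_1$ and has intensity $(1-\eta)f$.

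We have $\hat\Lambda/\Lambda=1+o(1)$, and \eqref{eq:leak} gives $J\subseteq U\cap J_0$. The coefficients $r_j$ of $F-\hat F$ equal $F_j$ off $U$, and have modulus at most $2\rho\Lambda^{1/2}$ on $U$. Thus
\begin{equation}\label{eq:resid}
\|F-\hat F\|_\infty\le\sum_j|r_j|\le C\rho^3\Lambda^{1/2}.
\end{equation}
Consequently $\|u-u^*\|_\infty\le C\rho^3\Lambda^{-3/2}\le C\rho^{-7}/\Lambda$, and
\begin{equation}\label{eq:u}
R\subseteq R^*,\qquad\frac1{3L\Lambda}\le u\le\frac2{\epsilon\Lambda},\qquad u\ge\frac{1-o(1)}{f+\epsilon\Lambda},\qquad uF\le1.
\end{equation}

On $W$ we have $|Y_j-F_j|\le\tau/3$, so $J_0\cap W\subseteq U$. Any point of $J_0$ linked to a point of $U$ lies in $W$, and hence in $U$. Every group is therefore either contained in $U$ or disjoint from $W$. Call it \emph{genuine} in the first case and \emph{spurious} in the second. Considering $j\in J_0$ and $j\notin J_0$ in turn also gives
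\begin{equation}\label{eq:thresh}
|Y_j\mathbf 1_{\{j\in J_0\}}-F_j|\le\min(|F_j|,2\tau),\qquad j\in U.
\end{equation}

\emph{Step 3: the test statistic.} Let $D$ be a group with $|D|\le\rho^3$. All genuine groups satisfy this bound. The sets $J_0$ and $R$ are symmetric and $Y_{-j}=\bar Y_j$, so $-D$ is also a group. Either $-D=D$ and $P_D$ is real, or the two are disjoint. In both cases $\|\re P_D\|_2^2\ge\|P_D\|_2^2/2$. By \eqref{eq:u} and Cauchy--Schwarz,
\begin{equation}\label{eq:l1}
\sum_{j\in D}|Y_j|\le C\rho^{3/2}(\Lambda V_D)^{1/2}.
\end{equation}
Write $\langle v,v'\rangle_u=\int_0^1v\bar v'u$, with norm $\|\cdot\|_u$. The conditional mean of $Z_D$ is
\[
\bar Z_D=V_D^{-1/2}\re\langle F-\hat F,P_D\rangle_u.
\]
Its variance is at most $1/(1-\eta)$, since $uw^2f\le uF\le1$. By \eqref{eq:l1} the function integrated against $dN_2$ is bounded by $C\rho^{3/2}\Lambda^{-1/2}=o(1/\log n)$. So \eqref{eq:bern} gives, for either sign and $0<z\le2\log n$,
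\begin{equation}\label{eq:Ztail}
\PP\big\{\pm(Z_D-\bar Z_D)>(2z/(1-\eta))^{1/2}+1\mid N_1\big\}\le e^{-z}.
\end{equation}

Two kinds of term are negligible in $\bar Z_D$. Suppose $U'\subseteq U$ is such that $j-j'\notin R_0$ for all $j\in D$ and $j'\in U'$, and suppose $\sum_j|v_j|\le2$. By \eqref{eq:resid}, \eqref{eq:l1} and the definition of $R_0$,
\begin{equation}\label{eq:neglect}
V_D^{-1/2}\Big|\Big\langle\sum_{j\in U'}r_je_j+v,\ P_D\Big\rangle_u\Big|\le C\rho^{3/2}\Lambda^{1/2}\Big(\frac{\rho^3\Lambda^{1/2}}{\rho^6\Lambda}+\frac1\Lambda\Big)=o(1).
\end{equation}

\emph{Step 4: spurious groups are discarded.} A spurious group is disjoint from $W$, so it satisfies neither (a) nor (b) in the algorithm. If $|D|\le\rho^3$, then \eqref{eq:neglect} with $U'=U$ gives $\bar Z_D=o(1)$. Use \eqref{eq:Ztail} with $z=(1+\eta)\log n$, and note that $(1+\eta)/(1-\eta)<(1+2\eta)^2$. The group is kept with probability at most $n^{-1-\eta}$. There are at most $4n+1$ groups, so all spurious ones are discarded with probability $1-O(n^{-\eta})$.

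\emph{Step 5: a genuine group approximates a partial sum.} If $\beta$ is small, \eqref{eq:amin} and \eqref{eq:leak} give $\max_{j\in U_k}|F_j|\ge2\tau$. Each set $J_0\cap U_k$ is therefore nonempty. Any two of its points are linked, so it lies in a single group. For a genuine $D$ let $\cC=\{k:J_0\cap U_k\subseteq D\}$. Then $\cC$ is nonempty and $D=J_0\cap U_\cC$. In particular there are at most $p+1$ genuine groups.

If $k\in\cC$ and $k'\notin\cC$, no $j\in U_k$ and $j'\in U_{k'}$ have $j-j'\in R_0$. Otherwise the points of $J_0\cap U_k$ would be linked to those of $J_0\cap U_{k'}$. As $0\in R_0$, the sets $U_\cC$ and $U_{\cC^c}$ are disjoint.

Suppose $D$ satisfies neither (a) nor (b). Then $r_j=F_j$ on $U_\cC$, and by \eqref{eq:leak}
\[
F-\hat F=F^\cC+\sum_{j\in U_{\cC^c}}r_je_j+v,\qquad\sum_j|v_j|\le2.
\]
Hence \eqref{eq:neglect} gives $\bar Z_D=V_D^{-1/2}\re\langle F^\cC,P_D\rangle_u+o(1)$.

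Put $S=\sum_{k\in\cC}|a_k|^2$. By \eqref{eq:thresh}, \eqref{eq:leak}, \eqref{eq:decay} with $M=2$, and \eqref{eq:amin},
\[
\|P_D-F^\cC\|_2\le\Big(2\tau\sum_{j\in U_\cC}|F_j|\Big)^{1/2}+2\le C_*\Big(\tau\sum_{k\in\cC}|a_k|\Big)^{1/2}\le C_*(\beta S)^{1/2}.
\]
On the other hand $\|F^\cC\|_2^2\ge\mu S$, and $\sup u/\inf u\le6L/\epsilon$. For small $\beta$ we get $\|P_D-F^\cC\|_u\le\eta\|F^\cC\|_u$. Then $\re\langle F^\cC,P_D\rangle_u\ge\|P_D\|_u(\|P_D\|_u-\eta\|F^\cC\|_u)$, and so
\begin{equation}\label{eq:mean}
\bar Z_D\ge(1-2\eta)\,\|F^\cC\|_u\,\frac{\|P_D\|_u}{V_D^{1/2}}-o(1).
\end{equation}

\emph{Step 6: genuine groups are kept.} For $D$ as in \eqref{eq:mean} we claim that
\begin{equation}\label{eq:claim}
\bar Z_D\ge(1+5\eta)(2\log n)^{1/2}.
\end{equation}
If $|\cC|\ge K$, then $\|F^\cC\|_u^2\ge\mu K\epsilon\log n/(3L)\ge8\log n$ by \eqref{eq:amin}. Since $V_D\le\|P_D\|_u^2$, the claim follows from \eqref{eq:mean}.

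Now let $|\cC|<K$. A shortest path in $D$ visits each set $J_0\cap U_k$ at most twice, so it has fewer than $2K$ links. If $-D=D$, such a path from $-j$ to $j$ would show that (b) holds. Hence $D$ and $-D$ are different groups, and $j+j'\notin R_0$ for $j,j'\in D$. By \eqref{eq:l1}, $|\int P_D^2u|\le C\rho^{-3}V_D$. Since $2V_D=\|P_D\|_u^2+\re\int P_D^2u$, we obtain $\|P_D\|_u^2=(2+o(1))V_D$.

The window removes little of $f_\cC$. Indeed $|f_\cC|^2\le KS$, so
\[
\int\frac{(1-w^2)|f_\cC|^2}{f+\epsilon\Lambda}\le\frac{\eta\mu\epsilon}{2KL}\cdot\frac{KS}{\epsilon\Lambda}=\eta\,\frac{\mu S}{2L\Lambda}\le\eta\int\frac{|f_\cC|^2}{f+\epsilon\Lambda}.
\]
With \eqref{eq:u} and A3 this gives $\|F^\cC\|_u^2\ge(1-\eta-o(1))(1+\epsilon)\log n$. Now \eqref{eq:mean} yields
\[
\bar Z_D\ge(1-3\eta)(1+\epsilon)^{1/2}(2\log n)^{1/2}.
\]
As $\eta=\epsilon/20\le1/40$, we have $(1+\epsilon)^{1/2}\ge1+8.8\eta$ and $(1-3\eta)(1+8.8\eta)\ge1+5\eta$. This proves \eqref{eq:claim}.

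By \eqref{eq:Ztail} with $z=\eta^2\log n$, the group fails (c) with probability at most $n^{-\eta^2}$. So all genuine groups are kept with probability $1-O(\rho n^{-\eta^2})$.

\emph{Step 7: conclusion.} The failure probabilities add up to $o(n^{-\theta})$. On the remaining event the kept indices are exactly $J_0\cap U$. By \eqref{eq:thresh} and \eqref{eq:leak}, $\sup_j|y_j-F_j|\le\sigma=2\tau$, and $\sigma\le3\beta(\Lambda\log n)^{1/2}$. For small $\beta$, \eqref{eq:amin} allows us to apply Lemma \ref{lem:search}. It gives $|\hat x_k-x_k|\le g/8$ and $|a_k||\hat x_k-x_k|\le\epsilon(\Lambda\log n)^{1/2}$, which is \eqref{eq:freqerr}.\qed

\subsection*{Proof of Proposition \ref{prop:lower}}

Rescale $Q$ in the same way as $\lambda$, so that $\int_0^1|Q|^2/f\le(1-\epsilon)\log n$, and let $\Xi$ be its rescaled frequency set. By Lemma \ref{lem:ingham}(a), the bound on the number of terms, and $\Lambda/L\le f\le L\Lambda$, we have $\sup|Q|^2/f\le C\log n$. Thus $h_j=2\re(Qe_j)$ satisfies $|h_j|/f\le C(\log n/\Lambda)^{1/2}=o(1)$.

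From the integers $j\in[\epsilon n/2,\epsilon n]$, discard those for which two of the sets $\{x_k\}$, $\Xi+j$ and $-\Xi-j$ come within $m\gamma$ of each other. There are $O(p+1)$ of these. Also discard those with $|\int Q^2e_{2j}/f|>1$, of which there are $O(\log^2n)$ by Bessel's inequality. At least $\epsilon n/4$ integers remain. For each of them $f+h_j$ satisfies A1, has its frequencies in $[-n,n]$, and
\[
\int h_j^2/f\le2(1-\epsilon)\log n+2.
\]

Let $\PP_0$ and $\PP_j$ be the laws with intensities $f$ and $f+h_j$, and let $\mathcal L_j=d\PP_j/d\PP_0$. Then $\log\mathcal L_j=\int\log(1+h_j/f)\,dN-\int h_j$. Under $\PP_j$ its mean is
\[
\int\{(f+h_j)\log(1+h_j/f)-h_j\}=(\tfrac12+o(1))\int h_j^2/f\le(1-\epsilon+o(1))\log n,
\]
and its variance is $\int(f+h_j)\log^2(1+h_j/f)=O(\log n)$. Let $E_j$ be the event that the output of the procedure recovers $f+h_j$. Chebyshev's inequality gives
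\[
\PP_j(E_j)\le\PP_j(\mathcal L_j>n^{1-\epsilon/2})+n^{1-\epsilon/2}\PP_0(E_j)\le\frac C{\log n}+n^{1-\epsilon/2}\PP_0(E_j).
\]
On $E_j$ the output has at most $p+1+2K_0$ points, and one of them is within $2$ of $\min\Xi+j$ after rescaling. Any one output therefore belongs to at most $5(p+1+2K_0)$ of the events, and $\sum_j\PP_0(E_j)\le Cn^{\epsilon/4}$. The average of $\PP_j(E_j)$ is thus at most $C/\log n+Cn^{-\epsilon/4}$. Take $\omega=j/T$ for a $j$ that minimizes $\PP_j(E_j)$.\qed

\subsection*{Proof of Corollary \ref{cor:sharp}}

For large $T$ the rates in $\mathcal F_T(\kappa)$ satisfy A2 and $\lambda\ge\Lb/L$, with $L$ depending only on $\lambda_0$. They also satisfy $\lambda+\epsilon\Lb\le(1+C\epsilon)\lambda_0$. If $\kappa>1$, then \eqref{eq:amp} holds for small $\epsilon$ and Proposition \ref{prop:main} applies.

Let $\kappa<1$. By Proposition \ref{prop:lower} and \eqref{eq:lowamp}, it suffices to show that for each small $\delta>0$ we have $\E_\epsilon(\lambda_0)\ge(1-4\delta)\E(\lambda_0)$ for all small $\epsilon$ and large $T$.

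Choose a polynomial $v$ in $\lambda_0$ with $|v\lambda_0-1|\le\delta$. Its frequencies form a finite symmetric set $\Gamma\ni0$ of integer combinations of those of $\lambda_0$. Let $P$ be within a factor $1+\delta$ of the infimum \eqref{eq:eff}. By \eqref{eq:bounded} it has at most $K_0=2L^2/\mu$ terms, with bounded coefficients. Link two of its frequencies if their difference is within $T^{-1/2}$ of $\Gamma$. The parts of $P$ on different components are orthogonal for the measure $T^{-1}v\,dt$ on $[0,T]$, up to $O(T^{-1/2})$. Hence any one part $P'$ satisfies
\[
\frac1T\int_0^T\frac{|P'|^2}{\lambda_0}\le\frac{(1+\delta)^2}{1-\delta}\cdot\frac1{\E(\lambda_0)}+o(1).
\]
The diameter of the frequency set of $P'$ is at most $2B$. It is also within $K_0T^{-1/2}$ of a sum of at most $K_0$ elements of $\Gamma$. These sums form a finite set that omits $2B$, so the diameter is at most $2(1-\epsilon)B$ for small $\epsilon$ and large $T$. Centring the frequencies leaves $|P'|$ unchanged and makes $P'$ admissible for the narrower band. Finally $(1-\delta)/(1+\delta)^2>1-4\delta$.\qed

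\subsection*{Proof of Corollary \ref{cor:crude}}

Use \eqref{eq:Ytail} with $\eta=1$ and $z=2\log n$. With probability $1-O(1/n)$ we have $\sigma=(5+o(1))(\Lambda\log n)^{1/2}$ and $|y_j-F_j|\le\sigma$ for $|j|\le2n$. The bounds $|a_k|\le C\Lambda$ and \eqref{eq:decay} use only A1, and $p\le2n/g$. They give $|F_j|\le1$ for $|j|>2n$ when $n$ is large. Now apply Lemma \ref{lem:search}.\qed

\subsection*{Proof of Proposition \ref{prop:coef}}

Since $F=f$ on $I_*$, we have $\sum_jF_j\hat\Psi_k(j)=\sum_la_l\hat\Psi_k(x_l)$. Also $a_k=\sum_la_l\hat\Psi_k(\hat x_l)$. Therefore
\[
|T\hat c_k-a_k|\le\sigma\sum_j|\hat\Psi_k(j)|+\sum_l|a_l||x_l-\hat x_l|\sup_{|x-\hat x_l|\le1}|\hat\Psi_k'(x)|\le C\sigma,
\]
by Lemmas \ref{lem:ingham}(c) and \ref{lem:search}. In Proposition \ref{prop:main} we have $\sigma\le3\beta(\Lambda\log n)^{1/2}$, and we include $3C\beta\le\epsilon$ among the requirements on $\beta$.\qed

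\subsection*{Proof of Proposition \ref{prop:eff}}

Write $[v]=\frac1T\int_0^Tv$. Every admissible $P$, in any band, satisfies
\begin{equation}\label{eq:one}
[|P|^2]\ge1.
\end{equation}
This is clear for one term. For two or more, \eqref{eq:MV} gives the lower bound $2(1-1/\gamma)>1$.

(i) The choice $P=1$ gives the lower bound. For the upper bound we use Ingham's cosine kernel, for which $|\int_0^1\sin(\pi s)e_x(s)\,ds|=\frac2\pi|\cos\pi x|/|1-4x^2|$. Integrating against it at the frequency of the largest coefficient of $P$ gives
\[
[|P|]\ge\frac2\pi\Big(1-2\sum_{l\ge1}\frac1{16l^2-1}\Big)=\frac12.
\]
By Cauchy--Schwarz, $[|P|^2/\lambda]\ge[|P|]^2/\Lb\ge1/(4\Lb)$.

In (ii) and (iii), \eqref{eq:bounded} lets us assume that $P$ has boundedly many terms and bounded coefficients.

(ii) We adapt Szeg\H{o}'s argument for the prediction error \cite{GS}. Approximate $-\log\lambda_0$ uniformly within $\delta$ by $v_0+2\re v_+$, where $v_0$ is a real constant and $v_+$ is a finite sum with positive frequencies. Then $|v_0+\log G|\le\delta$. A long enough partial sum $H$ of the exponential series for $e^{v_+}$ satisfies $1/\lambda_0\ge e^{-3\delta}|H|^2/G$. The frequencies of $H-1$ are bounded below by a positive constant.

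List the frequencies of $P$ in increasing order. Let $P_1$ be the part of $P$ that precedes the first gap larger than $T^{-1/2}$, or all of $P$ if there is no such gap. For large $T$, every frequency of $PH-P_1$ exceeds every frequency of $P_1$ by at least $T^{-1/2}$. Hence $[|PH|^2]\ge[|P_1|^2]-o(1)\ge1-o(1)$ by \eqref{eq:one}. Let $T\to\infty$ and then $\delta\to0$.

(iii) Put $z=e^{i(2\pi\nu t+\varphi)}$, $h=c_0\sqrt{1-d^2}$ and $\alpha=d/(1+\sqrt{1-d^2})$. The Poisson kernel gives
\[
1/\lambda_0=h^{-1}\sum_{l\in\mathbb Z}(-\alpha)^{|l|}z^l.
\]
The choices $P=1$ and $P=1+z$ make $h[|P|^2/\lambda_0]$ converge to $1$ and $2(1-\alpha)$ respectively. We show that no $P$ does better than both.

Link two frequencies of $P$ if their difference is within $T^{-1/2}$ of $\nu\mathbb Z$. Different components contribute cross terms of size $O(T^{-1/2})$, so we may assume there is only one. Then $P=\sum_{l=0}^{k}z^lP_l$, where $P_0$ and $P_k$ are nonzero, and the frequencies of all the $P_l$ lie in one interval of length $O(T^{-1/2})$. It follows that
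\[
h[|P|^2/\lambda_0]=\Big[\sum_{l,l'}(-\alpha)^{|l-l'|}P_l\bar P_{l'}\Big]+o(1).
\]
If $k=0$, the form inside the bracket is $|P_0|^2$. If $k\ge1$, it is at least $(1-\alpha)(|P_0|^2+|P_k|^2)$ pointwise. For $k=1$ this is because $1-\alpha$ is the smaller eigenvalue. For $k\ge2$ the form is the variance of $\sum_lP_lX_l$, where $X_l$ is a stationary Gaussian autoregression with covariances $(-\alpha)^{|l-l'|}$. Given $X_1,\dots,X_{k-1}$, the variables $X_0$ and $X_k$ are independent with variance $1-\alpha^2\ge1-\alpha$, which gives the bound.

Applying \eqref{eq:one} to $P_0$ and $P_k$ shows that $\E(\lambda_0)\to h/\min\{1,2(1-\alpha)\}$. Finally $\alpha\le1/2$ exactly when $d\le4/5$, and $h/\{2(1-\alpha)\}=c_0(1+d+\sqrt{1-d^2})/4$.\qed

\end{document}
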